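# One Sign Change and the Block Structure of the Graphical Lasso

Claude

*Autonomous unpublished manuscript*

The graphical lasso estimate splits into given diagonal blocks exactly when no empirical covariance between different blocks exceeds the tuning parameter in absolute value. We give a short proof of this theorem of Witten, Friedman, and Simon (2011) and Mazumder and Hastie (2012). Both directions come from one observation: the log-determinant is an even function of an off-diagonal block. An even, strictly concave function peaks at zero, which gives sufficiency. An even, smooth function is flat at zero, which gives necessity. The argument uses no subgradients, duality, gradient formula, or auxiliary problems on the blocks.

**Key Words:** Covariance thresholding; Gaussian graphical model; ℓ₁ penalty; Screening rule; Symmetry.

## 1. INTRODUCTION

In a Gaussian graphical model, the missing edges are the zeros of the inverse covariance matrix. A standard way to estimate them from a $p\times p$ empirical covariance matrix $\mathbf S$ is the *graphical lasso* (Yuan and Lin 2007; Banerjee, El Ghaoui, and d'Aspremont 2008; Friedman, Hastie, and Tibshirani 2008), which maximizes

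$$
\log\det\boldsymbol\Theta-\operatorname{tr}(\mathbf S\boldsymbol\Theta)-\lambda\sum_{i,j}|\Theta_{ij}| \tag{1.1}
$$

over symmetric positive definite matrices $\boldsymbol\Theta$, for a given $\lambda\ge0$. Allowing singular nonnegative definite matrices makes no difference, since (1.1) equals $-\infty$ on them.

Witten, Friedman, and Simon (2011, theorem 2) and, independently, Mazumder and Hastie (2012) showed that the block structure of the maximizer can be read from $\mathbf S$. Both proofs work through the Karush–Kuhn–Tucker (KKT) conditions. Later authors found other routes to the sufficiency half of the result. For related penalties, Mohan et al. (2014) and Tan et al. (2014) compared a matrix with its block diagonal part using Fischer's determinant inequality. Vu (2018) traced the phenomenon, for a broad class of estimators, to invariance under sign changes.

We use the comparison and the sign change from those works. The further step, which to our knowledge has not been noted, is that the same sign change also proves necessity. The KKT conditions can then be dropped altogether.

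Section 2 contains the proof, and Section 3 records a more general statement that it yields. We compare it with earlier proofs in Section 4 and close with a discussion in Section 5.

## 2. A PROOF BY SYMMETRY

We use the textbook fact that $\log\det$ is strictly concave, in its midpoint form: if $\mathbf D+\mathbf E$ and $\mathbf D-\mathbf E$ are distinct symmetric positive definite matrices, then

$$
\det(\mathbf D+\mathbf E)\det(\mathbf D-\mathbf E)<(\det\mathbf D)^2. \tag{2.1}
$$

Indeed, $\mathbf D$ is positive definite, and the ratio of the two sides is $\prod_r(1-\mu_r^2)$, where the eigenvalues $\mu_r$ of $\mathbf D^{-1/2}\mathbf E\mathbf D^{-1/2}$ lie in $(-1,1)$ and are not all zero.

Let $C_1,\dots,C_K$ partition $\{1,\dots,p\}$, and write $i\nsim j$ when $i$ and $j$ lie in different sets. A matrix $\boldsymbol\Theta$ is *block diagonal* for this partition if $\Theta_{ij}=0$ whenever $i\nsim j$.

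**Theorem 1.** *Let $\mathbf S$ be symmetric, let $\lambda\ge0$, and let $\hat{\boldsymbol\Theta}$ maximize (1.1). Then $\hat{\boldsymbol\Theta}$ is block diagonal for $C_1,\dots,C_K$ if and only if $|S_{ij}|\le\lambda$ whenever $i\nsim j$.*

**Proof:** Both conditions can be checked by taking one $C_k$ at a time against its complement, so we may assume that $K=2$. Hold the two diagonal blocks of $\hat{\boldsymbol\Theta}$ fixed. By (1.1), its off-diagonal block $\hat{\mathbf B}$ maximizes $\phi(\mathbf B)-h(\mathbf B)$, where

$$
\phi(\mathbf B)=\log\det\begin{pmatrix}\hat{\boldsymbol\Theta}_1&\mathbf B\\ \mathbf B^T&\hat{\boldsymbol\Theta}_2\end{pmatrix},
\qquad
h(\mathbf B)=2\sum_{i\in C_1,\ j\in C_2}\bigl(S_{ij}B_{ij}+\lambda|B_{ij}|\bigr),
$$

and $\mathbf B$ ranges over the open convex set on which the displayed matrix is positive definite. Negating the rows and then the columns indexed by $C_1$ turns $\mathbf B$ into $-\mathbf B$, while preserving the diagonal blocks, positive definiteness, and the determinant. Hence $\phi$ is even.

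*Sufficiency.* Suppose that $|S_{ij}|\le\lambda$ for all $i\nsim j$, so that $h(\hat{\mathbf B})\ge0=h(\mathbf 0)$. If $\hat{\mathbf B}\ne\mathbf 0$, then strict concavity gives

$$
\phi(\mathbf 0)>\tfrac12\phi(\hat{\mathbf B})+\tfrac12\phi(-\hat{\mathbf B})=\phi(\hat{\mathbf B}),
$$

and $\mathbf 0$ is strictly better than $\hat{\mathbf B}$. Therefore $\hat{\mathbf B}=\mathbf 0$.

*Necessity.* Suppose that $\hat{\mathbf B}=\mathbf 0$. The function $\phi$ is smooth, being the logarithm of a positive polynomial, and it is even, so its derivative at $\mathbf 0$ vanishes. Let $\mathbf B$ have a single small nonzero entry $B_{ij}=t$. Since $\mathbf 0$ is optimal,

$$
2\bigl(S_{ij}t+\lambda|t|\bigr)=h(\mathbf B)\ge\phi(\mathbf B)-\phi(\mathbf 0)=o(|t|).
$$

Dividing by $|t|$ and letting $t\to0$ from each side gives $\lambda\pm S_{ij}\ge0$. □

The connected components of a graph form the finest partition that no edge crosses. Theorem 1 therefore gives the formulation of Mazumder and Hastie (2012).

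**Corollary 1.** *The graph that joins distinct nodes $i,j$ when $\hat\Theta_{ij}\ne0$ has the same connected components as the graph that joins them when $|S_{ij}|>\lambda$.*

The proof applies to any maximizer, so it needs no existence or uniqueness result. For completeness, we recall why there is exactly one maximizer when $\lambda>0$ and $\mathbf S$ is nonnegative definite. In that case (1.1) is at most $\sum_r(\log\theta_r-\lambda\theta_r)$, where the $\theta_r$ are the eigenvalues of $\boldsymbol\Theta$. Its superlevel sets are thus compact subsets of the positive definite cone, and the maximum is attained. Uniqueness follows from (2.1).

## 3. OTHER LIKELIHOODS AND PENALTIES

The proof used only the smoothness, strict concavity, and sign symmetry of $\log\det$, and it never changed an entry inside a block. It therefore gives more than Theorem 1.

Let $\Omega$ be an open convex set, either in the space of symmetric $p\times p$ matrices or in the subspace of those with zero diagonal. Let $g:\Omega\to\mathbb R$ be differentiable and strictly concave. Assume that $\mathbf J\boldsymbol\Theta\mathbf J\in\Omega$ and $g(\mathbf J\boldsymbol\Theta\mathbf J)=g(\boldsymbol\Theta)$ for every $\boldsymbol\Theta\in\Omega$ and every diagonal matrix $\mathbf J$ with diagonal entries $\pm1$.

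**Theorem 2.** *Let $\mathbf S$ be symmetric, let $\lambda_{ij}=\lambda_{ji}\ge0$, and let $R$ be any real function of the entries inside the blocks $C_1,\dots,C_K$. A maximizer over $\Omega$ of*

$$
g(\boldsymbol\Theta)-\operatorname{tr}(\mathbf S\boldsymbol\Theta)-R(\boldsymbol\Theta)-\sum_{(i,j):\,i\nsim j}\lambda_{ij}|\Theta_{ij}| \tag{3.1}
$$

*is block diagonal for $C_1,\dots,C_K$ if and only if $|S_{ij}|\le\lambda_{ij}$ whenever $i\nsim j$.*

**Proof:** Fix $k$. Starting from the maximizer, vary only the submatrix $\mathbf B$ between $C_k$ and its complement, together with its transpose. This leaves $R$ unchanged. Up to a constant, (3.1) is then $\phi(\mathbf B)-h(\mathbf B)$, with $g$ in place of $\log\det$ and $\lambda_{ij}$ in place of $\lambda$. By hypothesis, $\phi$ is even, differentiable, and strictly concave on an open convex set. The last two paragraphs of the proof of Theorem 1 show that $\hat{\mathbf B}=\mathbf 0$ if and only if $|S_{ij}|\le\lambda_{ij}$ for all $i\in C_k$ and $j\notin C_k$. Apply this to each $k$. □

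With $g=\log\det$, Theorem 2 covers an unpenalized diagonal and the entrywise weights considered by Hsieh et al. (2012). It also allows nonconvex or discontinuous penalties inside the blocks, for which KKT conditions would not certify a maximizer.

For the Ising model without an external field, take $g(\boldsymbol\Theta)=-\log\sum_{\mathbf x\in\{\pm1\}^p}\exp(-\mathbf x^T\boldsymbol\Theta\mathbf x)$ on matrices with zero diagonal. The substitution $\mathbf x\mapsto\mathbf J\mathbf x$ gives the symmetry. The second derivative in a direction $\mathbf H\ne\mathbf 0$ is minus the model variance of the nonconstant function $\mathbf x^T\mathbf H\mathbf x$, so $g$ is strictly concave. This recovers the screening rule of Kuang, Geng, and Page (2017) for that model.

## 4. COMPARISON WITH EARLIER PROOFS

The proof of Witten, Friedman, and Simon (2011), like that of Mazumder and Hastie (2012), rests on five ingredients:

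1. the subgradient characterization of optimality for a nonsmooth concave function, used in both directions;
2. the formula $\nabla\log\det\boldsymbol\Theta=\boldsymbol\Theta^{-1}$;
3. the fact that inversion preserves block diagonal form;
4. the existence of solutions to the $K$ smaller problems, from which a candidate is assembled and then checked;
5. strict concavity, to identify this candidate with *the* solution.

The proof in Section 2 keeps the fifth, proved in one sentence after (2.1). It replaces the other four by a sign change and the fact that a smooth even function has derivative zero at the origin.

The arguments of Mohan et al. (2014) and Tan et al. (2014) avoid building a candidate. However, they quote Fischer's inequality for sufficiency and return to the subgradient equation for necessity, so ingredients 1–3 remain. One can also apply Fischer's inequality to the dual problem of Banerjee, El Ghaoui, and d'Aspremont (2008), but this requires strong duality and the relation between the primal and dual solutions.

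The work of Vu (2018) is closest in spirit. It obtains thresholding within a general theory of group invariance and data reduction, and our sufficiency paragraph can be viewed as that idea reduced to a single reflection. The inequality $\phi(\hat{\mathbf B})<\phi(\mathbf 0)$ derived in that paragraph is Fischer's inequality, and writing a block diagonal part as an average over sign changes is a classical device (see, e.g., Bhatia 2000). We claim neither as new. The simplification comes from making the one reflection prove both directions.

## 5. DISCUSSION

The proof explains why the threshold involves only $\mathbf S$ and $\lambda$, and not the fitted values inside the blocks. Whatever those values are, connecting two blocks lowers the log-determinant, and by symmetry this loss has no first-order term. The remaining cost, $2(S_{ij}t+\lambda|t|)$ for a connection of strength $t$, scales linearly with the size of the connection. If this cost is negative for some pair and some sign of $t$, then a weak connection improves the objective. If it is never negative, then no set of connections can.
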